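# A Short Proof That Entailment in Propositional MBNF Is $\Pi_3^p$-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Rosati's theorem that skeptical entailment from finite theories in propositional MBNF, the logic of minimal belief and negation as failure, is $\Pi_3^p$-complete. The upper bound comes from one closure lemma, which restricts the two set quantifiers in the definition of non-entailment to sets with short descriptions. The lower bound is a direct one-line encoding of quantified Boolean formulas, of modal depth at most two and without negation as failure. The only external theorem used is the $\Sigma_3^p$-completeness of evaluating $\exists\forall\exists$ Boolean formulas.

## 1. Introduction

An agent who believes only what a theory forces her to believe may have to give up conclusions when the theory grows. The logic MBNF (Lifschitz, 1991, 1994) describes such an agent by means of two modalities, $B$ for minimal belief and $not$ for negation as failure. It provides a common language for default logic, autoepistemic logic and logic programming.

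Rosati (1999b, Theorem 5.2) proved that entailment in propositional MBNF is $\Pi_3^p$-complete. His upper bound represents models by partitions of the modal subformulas of the theory. Three inductions on modal depth connect partitions with the semantics (his Theorems 4.7 and 4.9 and Lemma 4.14). A further argument shows that suitable tests on pairs of partitions decide entailment (his Theorem 4.15). His lower bound is imported from the analysis of ground nonmonotonic modal logics by Donini, Nardi, and Rosati (1997), which covers the logic $\mathsf{S5}_G$ of minimal knowledge (Halpern & Moses, 1985). Earlier, Eiter and Gottlob (1992) had obtained third-level bounds for parsimonious and moderately grounded autoepistemic expansions. Later work has treated combinations with description logics (Motik & Rosati, 2010) and, for a related logic without nested modalities, translations into logic programs (Ji & Strass, 2014).

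In this paper we prove both bounds directly from the semantics.

For the upper bound, we observe that a set of worlds can be enlarged to one with a short propositional description without affecting the truth of the theory. The definition of non-entailment is then already a $\Sigma_3^p$ procedure. Since we guess descriptions of sets rather than truth values of modal subformulas, no guess has to be checked for coherence, and no correspondence between partitions and models has to be proved. One structural induction remains, with one nontrivial case.

For the lower bound, we give a theory and a query whose only candidate countermodels are explicit subcubes, one for each assignment to the outermost quantifier block. The reduction needs one dummy variable, and it involves no expansions, fixed-point equations or other nonmonotonic logics.

Several ingredients come from earlier work. The enlarged set is a semantic counterpart of Rosati's formula $ob(P,N)$, and our closure lemma isolates the idea common to his Theorem 4.7 and Lemma 4.14. Sets of worlds are represented by propositional formulas in his study of model checking (Rosati, 1999a). Evaluating modalities from the inside out is standard; see Theorem 4.9 of Rosati (1999b). The reduction adapts the saturation technique of Eiter and Gottlob (1995), and storing truth values in belief atoms is familiar from autoepistemic logic (Gottlob, 1992; Eiter & Gottlob, 1992). We claim no priority for these devices. Our detailed comparison is with Rosati (1999b); we have not compared our encoding line by line with those of Eiter and Gottlob (1992) and Donini et al. (1997), whose results also concern logics not treated here.

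Section 2 fixes the semantics. Section 3 proves the closure lemma and derives a decision procedure. Section 4 gives the reduction and the main theorem, and Section 5 concludes.

## 2. The Logic MBNF

Let $\mathcal L$ be the propositional language over a countably infinite alphabet, with the constants $\mathsf{true},\mathsf{false}$ and the connectives $\neg,\wedge,\vee,\supset$. Adding the unary modalities $B$ and $not$, with arbitrary nesting, gives the language $\mathcal L_M$. A formula is *positive* if it does not contain $not$, and *subjective* if every occurrence of a propositional symbol in it is under a modality. Its *modal depth* is the largest number of nested modalities in it, and its *length* is the number of nodes in its syntax tree. Theories are finite, and we identify a theory with the conjunction of its members.

A *world* is a set of propositional symbols, and $W$ is the set of all worlds. Let $M,N\subseteq W$ be nonempty. The *extension* $[\psi]_{M,N}\subseteq W$ of a formula $\psi$ is defined recursively. A symbol $p$ has extension $\{I:p\in I\}$, the constants and connectives have their usual set-theoretic meaning, and

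$$
[B\psi]_{M,N}=\begin{cases}W&\text{if }M\subseteq[\psi]_{M,N},\\ \emptyset&\text{otherwise,}\end{cases}
\qquad
[not\,\psi]_{M,N}=\begin{cases}\emptyset&\text{if }N\subseteq[\psi]_{M,N},\\ W&\text{otherwise.}\end{cases}
$$

Thus $I\in[\psi]_{M,N}$ is the usual satisfaction relation $(I,M,N)\models\psi$. For $\psi\in\mathcal L$ we omit the subscripts. If $\psi$ is positive and subjective, then its extension is $W$ or $\emptyset$ and does not depend on $N$; we write $M\models\psi$ when it is $W$.

**Definition 2.1** *A pair $(I,M)$ with $M\neq\emptyset$ is an* MBNF model *of $\sigma$ if $I\in[\sigma]_{M,M}$ and $[\sigma]_{M',M}=\emptyset$ for every $M'\supsetneq M$. We write $\sigma\models_{\rm MBNF}\varphi$ if $I\in[\varphi]_{M,M}$ for every MBNF model $(I,M)$ of $\sigma$.*

In other words, $\sigma\not\models_{\rm MBNF}\varphi$ iff there is a nonempty set $M$ such that

$$
[\sigma\wedge\neg\varphi]_{M,M}\neq\emptyset
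\qquad\text{and}\qquad
[\sigma]_{M',M}=\emptyset\ \text{ for every }M'\supsetneq M. \tag{1}
$$

We call such an $M$ a *countermodel*.

Once $M$ and $N$ are fixed, the modalities can be eliminated from any formula $\psi$. Take the leftmost subformula of the form $B\chi$ or $not\,\chi$ with $\chi\in\mathcal L$. Replace it by $\mathsf{true}$ or $\mathsf{false}$ according as its extension is $W$ or $\emptyset$, and repeat. No step changes the extension of the whole formula. The result is a propositional formula $\psi^{M,N}$, no longer than $\psi$ and with no new propositional symbols, such that

$$
[\psi^{M,N}]=[\psi]_{M,N}. \tag{2}
$$

## 3. Reasoning in MBNF

Throughout this section $\sigma,\varphi\in\mathcal L_M$, and $n$ is the length of $\sigma$.

### 3.1 Describing Sets of Worlds

**Definition 3.1** *A formula is* short *if it is a conjunction of at most $n$ propositional formulas, each of length at most $n$ and using only propositional symbols of $\sigma$. The empty conjunction is $\mathsf{true}$. A set of worlds is* short *if it equals $[\alpha]$ for a short formula $\alpha$.*

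**Lemma 3.2** *For all nonempty $M,N\subseteq W$ there is a short set $M^*\supseteq M$ such that $[\sigma]_{M^*,N}=[\sigma]_{M,N}$.*

*Proof.* Consider the sets $[\psi]_{M,N}$, where $\psi$ is a subformula of $\sigma$. Let $M^*$ be the intersection of those that contain $M$, or $W$ if none does. Then $M^*\supseteq M$, and $M^*$ is short by (2). By construction, every subformula $\psi$ satisfies

$$
M^*\subseteq[\psi]_{M,N}\quad\text{iff}\quad M\subseteq[\psi]_{M,N}. \tag{3}
$$

By structural induction, every subformula has the same extension at $(M^*,N)$ as at $(M,N)$. For $B\psi$, this follows from the induction hypothesis for $\psi$ and (3). Every other clause of the semantics depends on the first set only through the extensions of the immediate subformulas. $\square$

### 3.2 Deciding Entailment

The algorithm in Figure 1 is condition (1), rewritten by (2), with $M=[\alpha]$ and $M'=[\beta]$ ranging over short sets.

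---

**Algorithm** Short-Countermodel$(\sigma,\varphi)$

**Input:** formulas $\sigma,\varphi\in\mathcal L_M$.

**Accept** iff there is a short formula $\alpha$ such that

- (a) $\alpha$ is satisfiable,
- (b) $(\sigma\wedge\neg\varphi)^{[\alpha],[\alpha]}$ is satisfiable, and
- (c) for every short formula $\beta$, if $[\beta]\supsetneq[\alpha]$ then $\sigma^{[\beta],[\alpha]}$ is unsatisfiable.

---

Figure 1: Algorithm Short-Countermodel.

**Theorem 3.3** *Short-Countermodel$(\sigma,\varphi)$ accepts iff $\sigma\not\models_{\rm MBNF}\varphi$.*

*Proof.* We must show that both $M'$ and $M$ in (1) can be restricted to short sets.

If $M'\supsetneq M$ and $[\sigma]_{M',M}\ne\emptyset$, then Lemma 3.2, applied to $(M',M)$, gives a short set with the same two properties. So it suffices to test short $M'$.

If $M$ is a countermodel, then Lemma 3.2, applied to $(M,M)$, gives a short $M^*\supseteq M$ with $[\sigma]_{M^*,M}=[\sigma]_{M,M}\neq\emptyset$. By (1), $M^*=M$. So every countermodel is short. $\square$

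## 4. Complexity Results

We use the standard classes $\Pi_2^p=\mathrm{coNP}^{\mathrm{NP}}$, $\Sigma_3^p=\mathrm{NP}^{\Pi_2^p}$ and $\Pi_3^p=\mathrm{co}\Sigma_3^p$, and polynomial-time many-one reductions.

The following problem is $\Sigma_3^p$-complete (Stockmeyer, 1976; Wrathall, 1976). Given disjoint finite sets of symbols $X,Y,Z$ and a propositional formula $F$ over $X\cup Y\cup Z$, decide whether

$$
\exists a\subseteq X\ \ \forall b\subseteq Y\ \ \exists c\subseteq Z:\quad F(a,b,c). \tag{4}
$$

Here $F(a,b,c)$ is the truth value of $F$ in the world $a\cup b\cup c$. We begin with the lower bound.

**Lemma 4.1** *Deciding $\sigma\models_{\rm MBNF}\varphi$ is $\Pi_3^p$-hard, even when both formulas are positive and subjective, $\sigma$ has modal depth at most two, and $\varphi$ has modal depth one.*

*Proof.* Take an instance of (4). After adding a dummy variable, we may assume that some $y_0\in Y$ does not occur in $F$. Let $\gamma=\bigwedge_{y\in Y}y$, and let $F^B$ be $F$ with each $y\in Y$ replaced by $By$. Define

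$$
\sigma=\Big(\bigwedge_{x\in X}(Bx\vee B\neg x)\Big)\wedge\big(B\gamma\vee B\neg F^B\big),
\qquad\qquad
\varphi=\neg B\gamma .
$$

These formulas have the stated form and can be computed in polynomial time. We show that a countermodel exists iff (4) holds.

For $a\subseteq X$, let
$$M_a=\{I: I\cap X=a,\ Y\subseteq I\}.$$
The first conjunct of $\sigma$ holds in a set iff all its worlds agree on $X$. Hence a nonempty set satisfies $\sigma\wedge\neg\varphi$ iff it is contained in some $M_a$. In particular $M_a\models\sigma$, so no proper subset of $M_a$ is a countermodel. By (1), the countermodels are therefore exactly those $M_a$ that have no proper superset satisfying $\sigma$. It remains to prove that

$$
\text{some }M\supsetneq M_a\text{ satisfies }\sigma
\quad\text{iff}\quad
\exists b\subseteq Y\ \forall c\subseteq Z:\ \neg F(a,b,c).
$$

*If part.* Take such a $b$. Since $y_0$ does not occur in $F$, we may assume $y_0\notin b$. Let $M=\{I:I\cap X=a,\ b\subseteq I\}$. This set contains $M_a$ and the world $a\cup b$. Hence $M\supsetneq M_a$, and for $y\in Y$ we have $M\models By$ iff $y\in b$. So, relative to $M$, the formula $F^B$ has the value $F(a,b,I\cap Z)$ at each $I\in M$, and this value is false. Thus $M\models B\neg F^B$. The worlds of $M$ also agree on $X$, so $M\models\sigma$.

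*Only-if part.* Let $M\supsetneq M_a$ satisfy $\sigma$. Its worlds agree on $X$, so $I\cap X=a$ for all $I\in M$. A world of $M\setminus M_a$ must then falsify $\gamma$. Hence $M\not\models B\gamma$, and so $M\models B\neg F^B$. With $b=\{y\in Y:M\models By\}$, this says that $F(a,b,I\cap Z)$ is false for all $I\in M$. Since $M\supseteq M_a$, the set $I\cap Z$ takes every value $c\subseteq Z$. $\square$

**Example 4.2** Let $X=\{x\}$, $Y=\{y_0,y\}$, $Z=\{z\}$ and $F=(x\vee z)\wedge(\neg y\vee\neg z)$. Then $F^B=(x\vee z)\wedge(\neg By\vee\neg z)$.

The candidate $M_\emptyset=[\neg x\wedge y_0\wedge y]$ is eliminated by its superset $[\neg x\wedge y]$, throughout which $F^B$ is false. The candidate $M_{\{x\}}$ contains the world $\{x,y_0,y\}$, at which $F^B$ is true whatever the value of $By$. No superset of $M_{\{x\}}$ can therefore satisfy $B\neg F^B$, and $M_{\{x\}}$ is the only countermodel. Correspondingly, $a=\{x\}$ is the only witness for (4). $\square$

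We can now prove the main theorem.

**Theorem 4.3** *Deciding $\sigma\models_{\rm MBNF}\varphi$ for $\sigma,\varphi\in\mathcal L_M$ is $\Pi_3^p$-complete. The same holds if $\varphi$ is required to be positive.*

*Proof.* Lemma 4.1 gives hardness in both cases. For membership, consider Figure 1. Short formulas have polynomial size. For satisfiable $\alpha$ and $\beta$, each replacement in the computation of $\psi^{[\beta],[\alpha]}$ asks whether $[\beta]\subseteq[\chi]$ or whether $[\alpha]\subseteq[\chi]$, for a propositional $\chi$. This takes one call to a satisfiability oracle. The test $[\beta]\supsetneq[\alpha]$ takes two calls.

Thus (a), (b), and the instance of (c) for a given $\beta$ can be checked in polynomial time with an NP oracle. Quantifying over $\beta$ puts the whole test of $\alpha$ in $\Pi_2^p$. Guessing $\alpha$ puts acceptance in $\Sigma_3^p$, so entailment is in $\Pi_3^p$ by Theorem 3.3. $\square$

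The known bounds for two related logics follow. In MKNF (Lifschitz, 1991), a nonempty set $M$ is a model of $\sigma$ if $M\subseteq[\sigma]_{M,M}$ and no $M'\supsetneq M$ satisfies $M'\subseteq[\sigma]_{M',M}$. A formula $\varphi$ is entailed if $M\subseteq[\varphi]_{M,M}$ for every such model. The logic $\mathsf{S5}_G$ is the restriction of MKNF to positive formulas.

**Corollary 4.4** (Donini et al., 1997; Rosati, 1999b) *Entailment from finite theories is $\Pi_3^p$-complete in propositional MKNF and in propositional $\mathsf{S5}_G$.*

*Proof.* By the clause for $B$, the formula $\sigma$ entails $\varphi$ in MKNF iff $B\sigma\models_{\rm MBNF}B\varphi$. This gives membership. For subjective $\psi$ and nonempty $M,N$ we have $[B\psi]_{M,N}=[\psi]_{M,N}$, because $[\psi]_{M,N}$ is $W$ or $\emptyset$. Hence all three logics agree on the instances of Lemma 4.1, which gives hardness. $\square$

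**Remark.** The reduction shows what nesting contributes. Unlike $y$, the formula $By$ has the same value at all worlds. Enlarging $M_a$ can therefore change the assignment to $Y$ that $F^B$ reads even at the old worlds, where the outer $B$ tests it against every assignment to $Z$. For subjective theories without nested modalities, entailment is in $\Pi_2^p$ (Rosati, 1999b, Theorem 5.5). So the bound of two on the depth of $\sigma$ in Lemma 4.1 cannot be lowered unless the polynomial hierarchy collapses. $\square$

## 5. Conclusions

The $\Pi_3^p$-completeness of entailment from finite propositional MBNF theories rests on two elementary facts:

- A set of worlds can be replaced, as the set interpreting $B$, by the intersection of the subformula extensions that contain it. Both the countermodels and the larger sets that must be tested against them can therefore be given short descriptions.
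- The three blocks of an $\exists\forall\exists$ formula correspond to the choice of a candidate set, the test of all its proper supersets, and the search for a world that refutes a belief.

The first fact holds for every propositional MBNF theory. The second requires only the modality $B$ and a single level of nesting.
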